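# The Graph Is the Tape: Strategic Update Logic Defines All Polynomial-Time Properties of Finite Bounded-Cost Models with an Entry State

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategic Update Logic (SUL) is a propositional temporal logic in which an angel adds edges to a weighted graph while a demon removes them. We show that these two abilities suffice to express every polynomial-time property. The result concerns finite models with a fixed bound on costs and a fixed finite set of atoms, entered through one additional labelled state whose connections cost 1. Every isomorphism-invariant property of such models that is decidable in time $O(2^{cn})$ is defined by a single formula. Here $n$ is the number of states and $c>0$ is an absolute constant. No order on the states is assumed. For models with at most $n^2/9$ edges the bound rises to $O(2^{cn^2})$, which is optimal up to the value of $c$. In this setting, SUL therefore subsumes Obstruction Logic, the modal $\mu$-calculus and fixed-point logic with counting, and it captures EXPTIME up to polynomial padding.

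## 1 Introduction

When links in a network can be created and withdrawn, a specification language needs to describe changes to the transition relation itself. Sabotage games [4] gave rise to a family of modal logics for this purpose [1, 2, 17]. A formula of these logics makes a bounded number of changes. Obstruction Logic (OL) [9] allows strategies of unbounded duration, but each deletion lasts for only one round.

Catta, Galimullin and Mittelmann [8] recently combined unbounded strategies with permanent change. Their strongest logic, SUL, has an angel who adds edges and a demon who deletes them, each within a budget per round. They prove that SUL is more expressive than CTL and than either of its one-agent fragments. They conjecture that it does not subsume OL, and they propose extending it with fixed points.

Behind these comparisons lies a more basic question: *which properties can one specify by editing a graph strategically?* There are reasons to expect a modest answer. SUL has no variables, no counting and no auxiliary relations. Its models are unordered. Its only writable memory is the graph under examination. Moreover, a formula cannot tell an agent *where* to edit, so an agent with a positive budget may corrupt the very data that the formula is meant to describe.

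**Our contribution.** We prove that none of these obstacles is decisive. Fix a bound on costs and a finite set of atoms. Present a finite model with $n$ states by prefixing one labelled *entry state*, whose connections cost 1. Then SUL defines every property decidable in time $O(2^{cn})$, and in particular every polynomial-time property (Theorem 1). For sparse models, meaning those with at most $n^2/9$ edges, we determine its expressive power up to a constant in the exponent:
$$\mathrm{DTIME}(2^{cn^2})\ \subseteq\ \mathrm{SUL}\ \subseteq\ \mathrm{DTIME}(2^{O(n^2)}).$$
Thus, over finite bounded-cost models with an entry state, SUL does subsume OL, and it already contains the standard polynomial-time fixed-point logics. We also obtain a fixed formula whose evaluation unconditionally requires time $2^{\Omega(n^2)}$.

The proof has two independent parts. First, we make the angel and the demon police each other, so that a formula can run an arbitrary graph-editing program. Second, we give such a program that writes a linear order into *any* sufficiently large graph while keeping every original edge recoverable.

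## 2 The Logic and Its Models

### 2.1 Strategic Update Logic

We recall the definitions of [8], with lighter notation. A *model* consists of a non-empty set of states, a serial edge relation $\to$, a valuation of atoms, and a positive integer cost for every ordered pair of states. A *pointed model* also specifies the position of a *traveller*. All our models are finite.

**Definition 1 (Rounds).** In a round with budgets $(a,b)$, the angel $\mathsf A$ selects absent edges of total cost at most $a$. Concurrently, the demon $\mathsf D$ selects present edges of total cost at most $b$ whose removal preserves seriality. Both changes are applied, and the traveller follows an edge of the resulting model.

**Definition 2 (SUL).** Formulas are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\!\langle C\rangle\!\rangle^{a,b}\psi,
\qquad
\psi::=\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf R\,\varphi,$$
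where $C\subseteq\{\mathsf A,\mathsf D\}$ and $a,b\in\mathbb N$. A strategy assigns a legal selection to each pointed model. The formula $\langle\!\langle C\rangle\!\rangle^{a,b}\psi$ holds if the agents in $C$ have strategies such that, for all strategies of the other agents and all moves of the traveller, the resulting sequence of pointed models satisfies $\psi$. Next, until and release have their usual meanings.

**Remark 1.** A finite model gives rise to finitely many positions, and until and release are reachability and safety objectives on them. Hence memory does not help $C$. Nor does it help the opponents: a play refuting a memoryless strategy of $C$ can be taken to be a simple path followed by a cycle. We may therefore describe strategies with memory, and compute winning regions by the usual fixed points.

### 2.2 Systems and Definability

Fix an integer $\kappa\ge1$, a finite set $P$ of atoms, and an atom $i\notin P$.

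**Definition 3 (Systems).** A *system* $(T,s)$ is a finite pointed model with costs at most $\kappa$ in which only atoms from $P$ are ever true. Its number of states is denoted by $n$. The model $T^+$ is obtained by adding an *entry state* $\rho$ and the single edge $\rho\to s$. The only atom true at $\rho$ is $i$, and all pairs involving $\rho$ have cost 1.

Classes of systems are always closed under isomorphism, and their members are counted up to isomorphism.

**Definition 4 (Definability).** A class $\mathcal K$ is *definable* if there is an SUL formula $\varphi$ such that, for all systems,
$$(T,s)\in\mathcal K\iff(T^+,\rho)\models\varphi .$$

For complexity bounds, a system is encoded by ordering its states arbitrarily, with $s$ first, and writing one symbol per pair. The symbol records the edge, the cost and the atoms of the two states. Time refers to deterministic multitape Turing machines and is measured in terms of $n$.

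**Remark 2.** Neither the entry state nor the cost bound can simply be dropped. All models in which no atom is true satisfy the same formulas, by induction on formulas. Also, a formula cannot distinguish two costs that exceed all its budgets.

## 3 Expressivity

Call a class *sparse* if all but finitely many of its members have at most $n^2/9$ edges.

**Theorem 1.** *There is a rational constant $c>0$, independent of $\kappa$ and $P$, such that:*

1. *every class of systems decidable in time $O(2^{cn})$ is definable;*
2. *every sparse class of systems decidable in time $O(2^{cn^2})$ is definable.*

**Example 1.** Consider the following requirement on an access-control system: every set of edges separating $s$ from the *admin* states has total cost greater than the number of *server* states. A maximum-flow computation decides it. So, for each $\kappa$, one formula expresses it on systems of every size, although the cut is unbounded and some servers may be unreachable.

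**Editing programs.** We prove Theorem 1 through an intermediate machine model. A *workspace* is a system with two disjoint sets of states:

- a linearly ordered set $U$ of *frozen* states, with first element $s$;
- a set $X$ of *marked* states, none of which has a loop.

**Definition 5 (Programs).** A *program* has a finite control and finitely many pebbles. Initially $X=\emptyset$ and all pebbles are on $s$. An instruction may:

- move a pebble to an existentially chosen state;
- branch existentially or universally between two instructions;
- branch on an atomic fact about pebbled states: equality, an edge, a cost, an atom, membership in $U$ or $X$, or the order of $U$;
- add or delete an edge (possibly a loop) between pebbled non-frozen states, or mark such a state;
- branch on whether a previously defined read-only program accepts from the current workspace and pebble positions;
- accept or reject.

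The program accepts if the existential player can force an accepting instruction in finitely many steps. It is *safe* if no run violates seriality or produces a marked state with a loop.

Pebble moves give existential quantification and calls give negation. A program can therefore test any first-order property of its workspace, with pebbles as parameters.

**Theorem 2.** *Every finite class of systems is definable. Moreover, for every safe program there is a number $K$ such that the class of systems it accepts for some choice of $K$ frozen states is definable.*

The full proof is in the Technical Appendix. The idea is that the states with an edge to $\rho$ form a bounded *window* that formulas can read completely. A clock inside the window consumes the whole budget of one agent in each round, so any other change can be attributed to her opponent. Changes outside the window are detected by a checksum. The checksum is itself defined by a game in which neither agent has budget left for cheating.

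**Writing an order into the graph.** Suppose we have ordered a small set $J$ of states. Other states can then be compared by their edges into $J$. If two states have the same edges into $J$, one copy of this information is redundant. We overwrite it with a reference to the other copy and a serial number.

**Lemma 1.** *There are an absolute constant $\varepsilon>0$ and a safe subroutine, using no universal branching, such that whenever it finishes without rejecting:*

1. *a linear order on all states, with $s$ first, is first-order definable from the pebbles;*
2. *another subroutine recovers the original edge relation at any pebbled pair;*
3. *each marked state carries two further writable bits;*
4. *there is a first-order definable set $Y$ of non-frozen states, each with an edge leaving $Y$ that is never subsequently deleted. Edges between distinct members of $Y$ are unchanged, and are not used in (1), in (3), or in recovering other edges.*

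*For every $K$ and all sufficiently large $n$, whatever the system and the $K$ frozen states, some run finishes with $|X|\ge\varepsilon n$ and $|Y|\ge n-O(\log n)$.*

*Proof.* All choices below are existential. Their stated requirements are checked, and a failed check causes rejection. The absolute constant $p$ is fixed after Step 4.

*Step 1: unary memory.* Pebble distinct non-frozen *anchors* $a_0,\dots,a_p$. The *type* of any other non-frozen state records whether it has a loop and which anchors it points to. Choose a type $\tau$ and keep it in the finite control. While there is an unmarked state $v$ of type $\tau$, add $v\to a_0$, delete its loop and its edges to $a_1,\dots,a_p$, and mark it.

The edges from $X$ to $a_1,\dots,a_p$ now provide $p$ writable subsets of $X$, which we call *tracks*. There are $2^{p+2}$ types. For large $n$, a most frequent type gives $|X|\ge\varepsilon n$, where $\varepsilon=2^{-p-3}$.

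*Step 2: a very small ordered set.* On one track, choose $H\subseteq X$ whose induced graph is empty, complete without loops, or a strict linear order. Remember which case holds. In the first two cases, edit edges between distinct members of $H$ until they form a strict linear order.

*Step 3: a logarithmic ordered set.* On a second track, choose $J\subseteq X\setminus H$ whose members all have the same successors in $H$. Store this common successor set on a third track. Edit the edges from $J$ to $H$ until the members of $J$ have pairwise distinct successor sets in $H$. Lexicographic comparison now orders $J$. By walking along it, check that $|J|=3\ell$ for some $\ell\ge1$.

For large $n$, these steps can succeed with $\ell=\lceil\log_2(n+2)\rceil$ and $|H|=\lceil\log_2 3\ell\rceil$. Indeed, order $X$ arbitrarily and colour each pair by its four possible edge patterns. Ramsey's theorem gives a monochromatic set of size $\Omega(\log n)$, which contains a suitable $H$. There are fewer than $6\ell$ subsets of $H$, so at least $3\ell$ members of $X\setminus H$ share a successor set in $H$.

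*Step 4: naming the remaining states.* Let $Y$ consist of the states that are not frozen, not anchors, and not in $H\cup J$. The *row* of $v\in Y$ is the string in $\{0,1\}^{3\ell}$ recording its edges into $J$. Choose a nonzero $\pi\in\{0,1\}^{\ell}$ that begins no row, and store it on a track. Such a string exists if $2^\ell\ge n+2$.

Call a string *plain* if it is $0^{3\ell}$, or is a current row not beginning with $\pi$. Let $r_0<r_1<\cdots$ be the plain strings. Repeat the following while some $v\in Y$ has a zero row or shares its row with another member of $Y$:

> Let $r_j$ be the row of $v$. Replace it by $\pi\,\mathrm{bin}(j)\,\mathrm{bin}(t)$, where both numbers are written with $\ell$ bits and $t$ is least such that this string is not yet a row.

Reject if $j$ or $t$ does not fit, which cannot happen when $2^\ell\ge n+2$. Compute the new row before writing it, and write its ones before its zeros.

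Rows beginning with $\pi$ are nonzero and unique, so the row being replaced is indeed plain. It remains plain afterwards, since it is zero or is still carried by another state. Thus *the list $r_0,r_1,\dots$ never changes*. Each iteration reduces the number of states with plain rows. At termination all rows are distinct and nonzero. A plain row is original, and a row $\pi\,\mathrm{bin}(j)\,\mathrm{bin}(t)$ was originally $r_j$.

To carry this out, use tracks restricted to $J$ as a tape, with a pebble as head. Whether the string on a track occurs as a row is a first-order test. We can therefore convert between $j$ and $r_j$ by enumerating all strings of length $3\ell$ and counting the plain ones. We find $t$ in the same way. These procedures use an absolute number of tracks. Choose $p$ to accommodate them and two unused tracks, which gives (3).

For (1), list the frozen states, the anchors, $H$, $J$, and finally $Y$ in the lexicographic order of its rows. For (2), the edited pairs fall into four disjoint groups. Those of Step 1 are recovered from $\tau$, those of Step 2 from the remembered case, those of Step 3 from the stored successor set, and those of Step 4 by decoding the row. Claim (4) holds because rows are nonzero and no pair of distinct members of $Y$ has been used.

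Finally, marked states keep their edge to $a_0$, no loop is added, and nonzero rows are written ones first. Hence the subroutine is safe. ∎

*Proof of Theorem 1.* Take $c=\min(\varepsilon/3,1/20)$. Convert the decision procedure for $\mathcal K$ into a one-tape machine, at most squaring its running time up to a constant factor [13]. Our program begins with Lemma 1. A pair of pebbles can then scan the encoding of the original system.

We use the alternating verification of computation tables from [11]. Two binary counters hold a time and a tape position, and the finite control holds a claimed table entry. The program guesses an accepting entry and its coordinates. To verify an entry at a positive time, it guesses the neighbouring entries at the preceding time, checks the local transition rule, and universally verifies one of them. At time zero it counts the position down while advancing through the input, and compares symbols. It rejects if a counter overflows.

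By induction on time, only true entries are verified. So the program accepts only members of $\mathcal K$. With $m$-bit counters, it accepts a member whenever $2^m$ exceeds twice the one-tape running time.

For (1), place the counters on the two unused tracks. Then $m\ge\varepsilon n$ on a suitable run, and the running time is $O(2^{2cn})$. All sufficiently large members are accepted.

For (2), regard the $N=|Y|(|Y|-1)$ pairs of distinct states of $Y$ as a cyclic bit string. For a large member of $\mathcal K$, a suitable run has $N\ge8n^2/9$, so at most $N/8$ bits are ones. Split the string into two-bit blocks. Encode $00$ as $0$, and every other block $xy$ as $1xy$. The code has length at most
$$N/2+2\cdot N/8=3N/4.$$

Consider the partial sums of the quantities "code length of a block minus 2". Their total is negative. If we start just after a maximum partial sum, every cyclic partial sum is at most zero. From that starting block, the string can be encoded in place without the write head overtaking the read head. The program guesses the starting block, keeps it pebbled, and rejects if overtaking occurs.

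An original bit is recovered by scanning the code with one pair of pebbles while another pair tracks the uncompressed position. By Lemma 1(4), these edits are safe and preserve the order. They free at least $N/4\ge2n^2/9$ bits, enough for two counters with $m=\lfloor n^2/9\rfloor$. Since $2c<1/9$, all sufficiently large members are accepted.

In both cases, Theorem 2 defines a subclass of $\mathcal K$ that omits only finitely many members. It also defines the class of omitted members. The disjunction of the two formulas defines $\mathcal K$. ∎

**Relation to Obstruction Logic and fixed points.** If a formula of any logic can be evaluated in polynomial time, its truth in $(T^+,\rho)$ is a polynomial-time property of $(T,s)$. This gives the following.

**Corollary 1.** *Fix $\kappa$ and $P$. Over the pointed models $(T^+,\rho)$, SUL is at least as expressive as every isomorphism-invariant logic with polynomial-time data complexity. This includes OL [9], CTL\*, the modal $\mu$-calculus, first-order logic, and fixed-point logic with counting.*

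The conjecture of [8] that SUL does not subsume OL concerns all models, and we do not decide it. Corollary 1 shows that its restriction to finite bounded-cost models with an entry state is false.

## 4 Model Checking

We now show that the second part of Theorem 1 has the right order of growth in the exponent.

**Theorem 3.** *An SUL formula $\varphi$ can be checked on any finite model $M$ with $n$ states in time $2^{O(n^2)}\cdot\mathrm{poly}(|\varphi|+|M|)$, with an absolute constant in the exponent. Conversely, there is a fixed formula that cannot be checked in time $O(2^{cn^2/3})$, even on models $T^+$ where $T$ is a unit-cost path of $n$ states ending in a loop.*

*Proof.* There are at most $n2^{n^2}$ positions. At each position there are at most $2^{n^2}$ joint selections, since the two agents select from complementary sets of pairs. Evaluate the subformulas on all positions, from the inside out. By Remark 1, each strategic operator requires one predecessor computation or one monotone fixed point. This gives the upper bound.

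For the lower bound, the time hierarchy theorem [13] gives a binary language decidable in time $O(2^{cn^2})$ but not in time $O(2^{cn^2/3})$. Represent a word by a path ending in a loop, with an atom marking its ones. The resulting class is sparse, so Theorem 1(2) defines it. ∎

By the upper bound and the time hierarchy theorem, Theorem 1(2) becomes false if $c$ is replaced by a sufficiently large constant.

For $j\ge2$, the *$j$-padding* of a system adds $n^j$ states, each with a loop, no other edge, and a fresh atom reserved for padding. All new pairs cost 1.

**Corollary 2.** *A class of systems is in EXPTIME if and only if its $j$-padding is definable for some $j\ge2$.*

*Proof.* Suppose the class is decidable in time $O(2^{n^j})$. A padded system with $N$ states has at most $2N$ edges, and the padded class is decidable in time $2^{O(N)}$. Apply Theorem 1(2). The converse follows from Theorem 3. ∎

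In particular, some fixed formula has an EXPTIME-complete model checking problem.

## 5 Related Work

**Sabotage and relation-changing logics.** The closest work is [8], which compares SUL with CTL, OL and its one-agent fragments, and gives an EXPSPACE bound for model checking. Sabotage modal logic and its standard relatives translate into first-order logic [1, 2, 17], so they cannot define all polynomial-time properties. Gierasimczuk and Thoft [12] study sabotage in ATL\*, over game structures with a proposition for every vertex and edge. Our vocabulary is fixed independently of the graph. Brihaye et al. [6] prove EXPTIME-completeness for quantitative sabotage games. A hardness reduction may design its own arena, whereas our formulas must work on every system they are given. Our use of $\rho$ adapts the spy-point technique of hybrid logic [5].

**Descriptive complexity.** Fixed-point logic captures polynomial time on ordered structures [14, 18]. Theorem 1 needs no order, but it does not give a logic *capturing* polynomial time, because SUL defines more. Kuusisto [15, 16] obtains computational completeness from looping and model modification. His logics have first-order variables, edits addressed through those variables, auxiliary relations and insertion of new elements. SUL has none of these.

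**Computing in place.** Identifying vertices by their adjacency to a small ordered set goes back at least to the canonisation of random graphs by Babai, Erdős and Selkow [3]. Lemma 1 edits the graph so that this method works on every input. Obtaining space from redundancy in occupied memory is a familiar idea in catalytic computation [7] and in-place graph algorithms [10]. The verification of computation tables is due to Chandra, Kozen and Stockmeyer [11], and the choice of a starting block is the classical cycle lemma.

## 6 Discussion

Over finite bounded-cost models with an entry state, strategic addition and deletion of edges express every efficiently decidable property. On sparse models they express every property decidable in time $2^{o(n^2)}$. The formulas we construct are very large, so additional operators may still be valuable for succinctness.

Two questions remain open. For dense systems, there is a gap between the lower bound $2^{cn}$ and the upper bound $2^{O(n^2)}$. We also do not know whether the entry state can be replaced by an atom naming the original initial state. Our proof uses both the label of $\rho$ and the fact that its connections initially carry almost no information.

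## References

1. C. Areces, R. Fervari, G. Hoffmann. Relation-changing modal operators. *Logic Journal of the IGPL* 23(4), 2015.
2. G. Aucher, J. van Benthem, D. Grossi. Modal logics of sabotage revisited. *Journal of Logic and Computation* 28(2), 2018.
3. L. Babai, P. Erdős, S. M. Selkow. Random graph isomorphism. *SIAM Journal on Computing* 9(3), 1980.
4. J. van Benthem. An essay on sabotage and obstruction. In *Mechanizing Mathematical Reasoning*, 2005.
5. P. Blackburn, J. Seligman. Hybrid languages. *Journal of Logic, Language and Information* 4, 1995.
6. T. Brihaye, G. Geeraerts, A. Haddad, B. Monmege, G. A. Pérez, G. Renault. Quantitative games under failures. *FSTTCS*, 2015.
7. H. Buhrman, R. Cleve, M. Koucký, B. Loff, F. Speelman. Computing with a full memory: catalytic space. *STOC*, 2014.
8. D. Catta, R. Galimullin, M. Mittelmann. On angels and demons: strategic (de)construction of dynamic models. *AAMAS*, 2026. arXiv:2601.07690.
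9. D. Catta, J. Leneutre, V. Malvone. Obstruction logic: a strategic temporal logic to reason about dynamic game models. *ECAI*, 2023.
10. S. Chakraborty, K. Sadakane, S. R. Satti. Optimal in-place algorithms for basic graph problems. arXiv:1907.09280.
11. A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. *Journal of the ACM* 28(1), 1981.
12. N. Gierasimczuk, K. B. P. Thoft. Strategies in sabotage games: temporal and epistemic perspectives. arXiv:2604.03872.
13. J. Hartmanis, R. E. Stearns. On the computational complexity of algorithms. *Transactions of the AMS* 117, 1965.
14. N. Immerman. Relational queries computable in polynomial time. *Information and Control* 68, 1986.
15. A. Kuusisto. Some Turing-complete extensions of first-order logic. arXiv:1405.1715.
16. A. Kuusisto. The power of clockings. arXiv:2201.08353.
17. C. Löding, P. Rohde. Model checking and satisfiability for sabotage modal logic. *FSTTCS*, 2003.
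18. M. Y. Vardi. The complexity of relational query languages. *STOC*, 1982.

## Technical Appendix

This appendix proves Theorem 2.

### A.1 Reading Part of a Model

A *configuration* is a model obtained from some $T^+$ by changing edges, in which $\rho$ has a loop. Formulas are evaluated at $\rho$. Define
$$\begin{aligned}
\Diamond\varphi&:=\neg\langle\!\langle\emptyset\rangle\!\rangle^{0,0}\,\mathsf X\neg\varphi,\\
\langle+j\rangle\varphi&:=\neg\langle\!\langle\emptyset\rangle\!\rangle^{j,0}\,\mathsf X\neg(i\wedge\varphi),\\
\langle-j\rangle\varphi&:=\neg\langle\!\langle\emptyset\rangle\!\rangle^{0,j}\,\mathsf X\neg(i\wedge\varphi),\\
\langle-*\rangle\varphi&:=\neg\langle\!\langle\emptyset\rangle\!\rangle^{0,\kappa}\bigl(\neg i\ \mathsf R\ \neg(i\wedge\varphi)\bigr).
\end{aligned}$$
The first is the ordinary diamond, with dual $\Box$. The others keep the traveller at $\rho$. They say that a configuration satisfying $\varphi$ can be obtained by additions of cost at most $j$, by deletions of cost at most $j$, and by arbitrary deletions, respectively.

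The *window* $W$ is the set of states other than $\rho$ with an edge to $\rho$. States outside $W\cup\{\rho\}$ are *hidden*. These two sets are defined by
$$w:=\neg i\wedge\Diamond i,\qquad o:=\neg i\wedge\neg\Diamond i.$$
Write $\Diamond_w\varphi:=\Diamond(w\wedge\varphi)$ and $\Diamond_o\varphi:=\Diamond(o\wedge\varphi)$.

Let $d$ be the number of successors of $\rho$ other than itself, $f$ the number of those in $W$, and $e$ the total cost of the edges inside $W$. These quantities can be compared with constants:
$$\begin{aligned}
d\le j&\iff\langle-j\rangle\Box i,\\
f\le j&\iff\langle-j\rangle\neg\Diamond w,\\
|W|\ge j&\iff\langle-*\rangle\bigl(\Box i\wedge\langle+j\rangle(f\ge j)\bigr).
\end{aligned}$$
In the third line all $j$ additions must leave $\rho$, so they cannot create window states. When $|W|=k$, we also have
$$e\le j\iff\langle+k\rangle\bigl(|W|=f=k\ \wedge\ \langle-j\rangle(f=k\wedge\neg\Diamond_w\Diamond w)\bigr).$$
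Here surplus additions can only increase $e$, and deletions inside $W$ always preserve seriality.

A *diagram* $F$ specifies edges, costs at most $\kappa$, and atoms from $P$ on $\{1,\dots,m\}$. A *copy* of $F$ in a system is a sequence of distinct states $x_1=s,x_2,\dots,x_m$ inducing $F$. Obtain $T[x_1,\dots,x_m]$ from $T^+$ as follows. Add a loop at $\rho$, join $\rho$ to every $x_a$ in both directions, and replace the edges among the $x_a$ by $x_a\to x_b$ for all $a>b$.

**Lemma 2 (Listing).** *For every diagram $F$ and formula $\varphi$, there is a formula true in $(T^+,\rho)$ exactly when $T[\bar x]\models\varphi$ for some copy $\bar x$ of $F$.*

*Proof.* We nest the operators $\langle\pm j\rangle$, placing checks between them. Everything read is compared with $F$.

The following observation is used repeatedly. Suppose that, after any edit passing a given check, some formula detects whether a particular edge is present. If that edge can legally be switched, its cost is the least budget with which the detector can be switched. An edit that does so within this budget changes nothing else. Thus we can read the edge, read its cost, and switch exactly that edge.

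Start with $\langle+1\rangle$, which must add the loop at $\rho$ to keep the traveller there. A second $\langle+1\rangle$, with the check $\neg\Diamond o$, adds $s\to\rho$. Read the atoms of $s$ using $\Diamond_w$. Under the check $|W|=1$, the formula $e>0$ detects the loop at $s$. Read this loop and its cost, and delete it if present. We have reached $T[x_1]$.

Suppose we have reached $T[x_1,\dots,x_j]$. The state $x_a$ is the only one satisfying
$$\nu_a:=w\wedge\Diamond_w^{a-1}\top\wedge\neg\Diamond_w^{a}\top .$$
Apply $\langle+1\rangle$ with the check $\Diamond o$. This adds $\rho\to y$ for an arbitrary hidden state $y=x_{j+1}$. Read its atoms using $\Diamond_o$.

Call an edit *quiet* if it preserves $d$, $|W|$ and $e$. Since each edit only adds or only deletes, a quiet edit changes no edge at $\rho$ or inside $W$. Under quiet edits, $\Diamond_o\Diamond\nu_a$ detects $y\to x_a$ for $a\le j$. Read these edges and add the missing ones.

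Next consider quiet edits that keep all these edges. Let $\iota$ be the least $a\le j+1$ with $x_a\to y$, or $\infty$ if there is none. If we added $y\to\rho$, the states $x_a$ with $a<\iota$ would satisfy $\nu_a$, and the others would reach a cycle inside the window. Therefore, for $a\le j+1$,
$$a<\iota\iff\langle+1\rangle(\neg\Diamond o\wedge\Diamond\nu_a).$$
The edge $x_a\to y$ is present exactly when some deletion of the kind under consideration makes $\iota=a$. Using $\langle-*\rangle$, this gives a detector for each of these edges, including the loop at $y$. Read them and add the missing ones.

All $2j+1$ edges under consideration are now present, and each can be deleted on its own. Read their costs by trial deletions, using their respective checks. Finally delete $x_a\to y$ for all $a\le j+1$, and add $y\to\rho$ with the check $\neg\Diamond o$. We have reached $T[x_1,\dots,x_{j+1}]$. After $m$ states, evaluate $\varphi$. ∎

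A disjunction over diagrams expresses that $T$ has at least $m+1$ states. A system is isomorphic to a given one with $m$ states exactly when it contains a copy of its diagram and has no more than $m$ states. This proves the first assertion of Theorem 2.

There are finitely many systems of each size, so from now on we may assume that $n$ is large. Call a property of configurations *recognisable* if a formula expresses it for all sufficiently large $n$. The *view* of a configuration is the isomorphism type of its restriction to $W\cup\{\rho\}$, including costs and atoms.

**Lemma 3 (Views).** *Having a given view is recognisable.*

*Proof.* Let the given view have window $x_1,\dots,x_k$ and values $f_0,e_0$. Let $\sigma$ say that $|W|=k$, $f=f_0$ and $e=e_0$. Put
$$\beta_a:=\Diamond_o^a\Diamond w,\qquad
\alpha_a:=\beta_a\wedge\bigwedge_{1\le b\le k,\ b\ne a}\neg\beta_b .$$
The $\alpha_a$ are mutually exclusive. At window states they are unaffected by edges inside $W$ or leaving $\rho$. Our formula is
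$$\sigma\wedge\langle+2k\kappa\rangle\Bigl(\sigma\wedge\langle-*\rangle\Bigl(\sigma\wedge\bigwedge_{\rho\to x_a}\Diamond_w\alpha_a\wedge\langle+(k-f_0)\rangle\,\theta\Bigr)\Bigr).$$
Here $\theta$ says that $|W|=f=k$, that every $\Diamond_w\alpha_a$ holds, and that the states so named have the required atoms, edges and costs.

An atom $q$ is read by $\Diamond_w(\alpha_a\wedge q)$, and an edge by $\Diamond_w(\alpha_a\wedge\Diamond_w\alpha_b)$. The cost of that pair is the least $j$ for which an edit of budget $j$ switches this detector, keeps $|W|=f=k$, and changes $e$ by exactly $j$. Such an edit lies entirely inside $W$, so it preserves the names.

Suppose the formula holds. The first two edits preserve $\sigma$, and hence the view. The third must spend its whole budget on edges from $\rho$ to $W$. The $k$ exclusive names are all realised in a window of size $k$, so they identify its states. Then $\theta$ and the displayed conjunction, together with $f=f_0$, determine the view.

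Conversely, suppose the view is correct and $n\ge2k$. Choose distinct hidden states $z_1,\dots,z_k$. Add any missing edges among $x_a\to z_a$, $z_{a+1}\to z_a$ and $z_1\to x_1$. Delete all other edges leaving a $z_a$, and all other edges from $W$ to hidden states. Seriality is preserved, and $x_a$ satisfies $\alpha_a$. Adding the remaining edges from $\rho$ to $W$ makes $\theta$ true. ∎

### A.2 Making the Agents Take Turns

Fix $K$ and a diagram $F$ of size $K$. Among the pairs $(a,b)$ with $a\ge b+2$, designate one as the *flag*. Among the others, designate those having a most frequent cost $\gamma$ as *registers*. There are $\Omega(K^2/\kappa)$ registers.

A state $v\ne\rho$ is *tagged* if $\rho\to v$ and $v\to v$. A configuration is *readable* if exactly $K$ window states are tagged and they can be listed as $u_1,\dots,u_K$ so that every edge $u_{a+1}\to u_a$ is present and no edge $u_a\to u_b$ with $a<b$ is present. This list is unique, and we call it the *frame* $U$. If additions alone, or deletions alone, lead from one readable configuration to another, the frame stays the same. A register or flag $(a,b)$ is *on* when $u_a\to u_b$.

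**Definition 6 (Boards).** A *$g$-board* is a readable configuration in which:

- the frame has the costs and atoms specified by $F$;
- all edges $u_a\to u_b$ with $a>b$ are present, except possibly the registers and the flag;
- at most $g$ window states, called *guests*, lie outside the frame;
- no hidden state is tagged.

Being a $g$-board is recognisable. The first three conditions concern the view. The last says that no addition of cost 1 enlarges the window by a tagged state. A *test* is a recognisable property of $g$-boards that does not depend on the registers.

Put $\lambda=\kappa!$.

**Definition 7 (Refereed games).** A *refereed game* on $g$-boards has a cyclic schedule of $L$ turns. Each turn belongs to one agent and has an *allowance*, which is a multiple of $\lambda$. The angel's allowances exceed the demon's by a total of $5L\delta$, where $\delta\ge0$ is a multiple of $\lambda$.

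In a turn, the angel adds, or the demon deletes, non-register edges within the allowance so as to obtain another $g$-board. Passing is allowed. After each turn a deterministic finite automaton, the *referee*, reads the outcomes of finitely many tests. The angel wins exactly when the referee reaches a designated absorbing state.

**Lemma 4 (Refereeing).** *For each schedule there is a constant $C$, independent of $K$ and $F$, with the following property. Suppose the referee has at most $2^h$ states, where $h\ge1$, and there are at least $Ch$ registers. Then, for each initial state of the referee, the property that the angel wins is a test.*

*Proof.* Reserve two blocks $B,B'$ of $2h$ registers each. Encode a referee state by $h$ bits followed by their complements, so that every code has exactly $h$ ones. Expand each turn into five phases, each lasting one round.

| Owner | Allowance | Task | Blocks afterwards |
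|---|---|---|---|
| player of the turn | that of the turn | make a legal move | $B$ holds a code, $B'$ is empty |
| angel | $\gamma h$ | write the next referee state in $B'$ | $B$ codes a state, $B'$ its successor under the current tests |
| demon | $\gamma h$ | empty $B$ | $B$ is empty, $B'$ holds a code |
| angel | $\gamma h$ | copy $B'$ to $B$ | both hold the same code |
| demon | $\gamma h$ | empty $B'$ | $B$ holds a code, $B'$ is empty |

Index the phases by $t\in\mathbb Z_{5L}$. Let $s^{\mathsf A}_t$ and $s^{\mathsf D}_t$ be the two allowances in phase $t$, that of the non-owner being zero.

*The clock.* Take budgets $b_{\mathsf D}$ and $b_{\mathsf A}=b_{\mathsf D}+\delta$, where $b_{\mathsf D}$ is a sufficiently large constant multiple of $\gamma h$. Each *clock register* is switched on in one phase and off in a different phase. Write $\mathrm{On}_t$ and $\mathrm{Off}_t$ for the sets switched in phase $t$. We arrange that
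$$\gamma|\mathrm{On}_t|=b_{\mathsf A}-s^{\mathsf A}_t,\qquad
\gamma|\mathrm{Off}_t|=b_{\mathsf D}-s^{\mathsf D}_t,\tag{1}$$
$$\mathrm{On}_t\cap\mathrm{Off}_{t'}\ne\emptyset\quad\text{whenever }t\ne t'.\tag{2}$$

By Definition 7, the total numbers of on-switches and off-switches prescribed by (1) agree. First allocate one register to each ordered pair of distinct phases, which ensures (2). It remains to match the other on-switches with off-switches of different phases. Hall's condition asks only that, for each phase, its remaining switches of both kinds number at most the total of remaining on-switches. For large $b_{\mathsf D}$ all the counts per phase lie within a factor of two, and there are at least five phases, so the condition holds. The clock uses $O(h)$ registers.

Let $\Theta_t$ be the set of clock registers that are on before phase $t$ in this periodic behaviour. By (2), these sets are distinct. Let $\mathcal I_t$ be the family of sets $\Theta$ with
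$$\mathrm{On}_t\subseteq\Theta\subseteq\Theta_t\cup\mathrm{On}_t.$$
Thus $\Theta_{t+1}\in\mathcal I_t$.

*The formula.* A configuration is *$t$-good* if it is a $g$-board, its clock is $\Theta_t$, its blocks are as required after phase $t-1$, and all other registers are off. It is *good* if it is $t$-good for some $t$. A configuration with at most $K+g+b_{\mathsf A}$ window states is a *foul* if one of the following holds.

- **(F1)** Fewer than $K$ window states are tagged, or exactly $K$ are tagged and they induce a graph with no Hamiltonian path.
- **(F2)** It is readable, and its clock belongs to some $\mathcal I_t$ but equals no $\Theta_{t'}$.
- **(F3)** It is readable, its clock is $\Theta_{t+1}$ for a phase $t$ owned by the demon, and it is not $(t+1)$-good.

Both properties are recognisable, and no good configuration is a foul. Let $\mathit{Won}$ say that the configuration is good and $B$ codes the winning state. Consider
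$$\langle\!\langle\{\mathsf A\}\rangle\!\rangle^{b_{\mathsf A},b_{\mathsf D}}
\bigl(\mathit{Good}\ \mathsf U\ (\neg i\vee\mathit{Foul}\vee\mathit{Won})\bigr).\tag{3}$$

At a $t$-good configuration, an agent is *honest* if she makes exactly her clock switches and, if she owns the phase, performs its task. Two honest selections lead to a $(t+1)$-good configuration.

Conversely, suppose one agent is honest and the outcome has the same frame and clock $\Theta_{t+1}$. By (1), the non-owner has spent her entire budget on the clock, so she is honest. If the outcome is also $(t+1)$-good, the owner is honest too. Indeed, a register task consumes her entire remaining allowance. In a phase of the first kind she cannot have altered a register, because no code contains another, so her move is legal.

*If the angel is honest, then the traveller leaves $\rho$, or the outcome is a foul, or the demon is honest.* Suppose the traveller stays. If the demon removes a frame state from the window, removes its tag, or breaks the frame's path, then (F1) holds. Otherwise the outcome is readable with the same frame, and its clock $\Theta$ lies in $\mathcal I_t$. For $t'\ne t$, a register in $\mathrm{On}_t\cap\mathrm{Off}_{t'}$ belongs to $\Theta$ but not to $\Theta_{t'+1}$. So either (F2) holds or $\Theta=\Theta_{t+1}$. In the latter case, the preceding paragraph shows that the demon is honest or (F3) holds.

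*If the demon is honest, then the outcome is not a foul, and it is good only if the angel is honest.* The frame's states, tags and path survive, so (F1) fails. If the outcome is unreadable, it is neither good nor a foul. Otherwise it has the same frame. The angel can add only edges that were absent at the start of the round, so the clock satisfies
$$\Theta\supseteq\Theta_t\setminus\mathrm{Off}_t,\qquad\Theta\cap\mathrm{Off}_t=\emptyset.$$
If $\Theta$ belongs to no $\mathcal I_{t'}$, the outcome is neither good nor a foul. If $\Theta\in\mathcal I_{t'}$, then (2) forces $t'=t$, and the inclusions give $\Theta=\Theta_{t+1}$. So (F2) fails. If the demon owns the phase, the angel is honest and the outcome is good. If the angel owns it, (F3) fails, and a good outcome implies her honesty.

Now start at a $0$-good configuration with the initial referee state in $B$. If the angel wins the refereed game, she follows her winning strategy honestly. By the first claim, (3) holds. Otherwise the demon has a winning strategy, by determinacy of finite turn-based reachability games. She follows it honestly, and the traveller stays at $\rho$. By the second claim, the play either remains good forever without reaching $\mathit{Won}$, or first leaves the good configurations at one that is not a goal. So (3) fails.

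It remains to initialise the registers. If $j$ of them are off, apply $\langle+\gamma j\rangle$ and check that the result is a $g$-board with all registers on. Then delete, with exactly the necessary budget, and check that the result is a $g$-board with the required initial contents. Neither edit has budget for anything else. Evaluate (3) there, and take the disjunction over $j$. ∎

Because of this initialisation, nested games can reuse the same registers.

### A.3 Detecting Hidden Edits

A *data pair* is a pair $(x,y)$ with $y\ne\rho$ and at least one endpoint outside $U\cup\{\rho\}$. A move in a refereed game can change only data pairs, the flag, and pairs $(x,\rho)$ that admit or dismiss a guest. A *vacancy* of a board is either:

- an absent data pair $(x,y)$ with $x\ne y$ and $x\ne\rho$; or
- a state outside $U\cup\{\rho\}$ with neither a loop nor an edge from $\rho$.

Let $\mu$ be the number of vacancies. No state outside $U$ is tagged on a board. Hence, in a move between boards, each added data edge lowers $\mu$ by exactly one and each deleted data edge raises it by one.

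**Lemma 5 (Checksum).** *For every $g$, all sufficiently large $K$, every $F$ and every residue $r$, the property $\mu\equiv r\pmod{\lambda+1}$ is a test on $g$-boards.*

*Proof.* For a constant $j$, the property $\mu\ge j$ is a test for any fixed bound on guests. It holds exactly when additions of cost at most $2j$ can produce a board whose view contains at least $j$ vacancies. Indeed, additions create no vacancies, and we can admit the states involved in any $j$ existing ones. This settles the case $\mu<15\lambda\kappa$.

Otherwise play on $(g+30\lambda)$-boards with the following schedule, for which $L=3$ and $\delta=\lambda$. A player who fails the referee's demand loses.

1. The angel has allowance $30\lambda$ and must increase the number of guests by $30\lambda$.
2. The angel has allowance $15\lambda$. She must keep the number of guests unchanged and increase the total cost of data edges in the view by $15\lambda$.
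3. The demon has allowance $30\lambda$ and must decrease the number of guests by $30\lambda$.

Each demand exhausts the allowance. The only data edges changed are therefore those added in the second turn, and the referee obtains their number by comparing counts in the view. It accumulates this number modulo $\lambda+1$. When $\mu<15\lambda\kappa$ at the end of a cycle, it reads $\mu$ exactly. It then knows the initial residue, and declares the angel the winner exactly if that residue is $r$.

Both players can always comply. Each vacancy can be filled by an edge of cost at most $\kappa$. If $\mu\ge15\lambda\kappa$, some $15\lambda$ vacancies can be filled at a common cost $j$. The angel admits the states involved, together with further hidden states to reach $30\lambda$, and fills $15\lambda/j$ of these vacancies. The demon can dismiss the guests just admitted, since they retain the outgoing edges they had while hidden.

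Each cycle lowers $\mu$, so compliant play ends with the correct verdict. Hence the angel wins exactly when the initial residue is $r$. The referee stores a fixed number of counts of size $O(K)$, so Lemma 4 applies for large $K$. A case distinction supplies it with the initial number of guests. ∎

### A.4 Running a Program

*Proof of Theorem 2.* The first assertion was proved after Lemma 2. For the second, let $k\ge1$ bound the number of pebbles used by the program and its subprograms, and take $K\ge k$. We play on $k$-boards. The agents alternate, both with allowance $\lambda$, so $\delta=0$.

*Representation.* The frame is the frozen set, and its original internal edges are recorded in $F$. The marked states are the successors of $\rho$ outside $U\cup\{\rho\}$. The guests are the pebbled non-frozen states.

The *label* of a state outside $U\cup\{\rho\}$ is the $k$-bit string recording its edges to $u_1,\dots,u_k$. We keep the labels of guests pairwise distinct, altering them temporarily when necessary. All other edges of the workspace are stored in place.

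The referee remembers the current instruction, the view without its registers, and $\mu$ modulo $\lambda+1$. For each pebble it remembers either a frozen index, or the current and true labels of the corresponding guest. It thus has $2^{O(K)}$ states and can answer every atomic query.

*Enforcing single edits.* A move edits at most $\lambda$ edges, all in the same direction. Its change to the checksum therefore gives the exact number of data edges edited. The view reveals admissions, dismissals and changes to the flag. The referee requires that at most one edge be edited and that guest labels remain distinct.

Under these conditions it can match the guests before and after a move. If a guest is admitted or dismissed, all other labels are unchanged. Otherwise either all labels are unchanged, or exactly one label disappears and one new label appears. So the referee identifies any edit in the view, and detects any edit outside it. It can consequently demand a pass, a specified edit, or the admission of a state with a specified label. A player who disobeys loses.

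*Branching and writing.* The flag is normally on. For universal branching, the demon chooses between deleting it and passing. For existential branching, the demon must delete it, and the angel chooses between adding it and passing. The referee records the choice and has the flag restored. A write instruction is carried out by demanding the appropriate addition or deletion. Safety guarantees that the result is a board.

*Moving a pebble.* Any guest can be *shifted* to an unused label by one edit, because its label has $k$ neighbours in $\{0,1\}^k$ and there are at most $k-1$ other guests.

If the pebble is the last one on a guest, restore that guest's true label one bit at a time. Whenever the next label on the way is occupied, first shift its occupant. Then have the demon dismiss the guest. This is legal, since the state again has its outgoing edges from the serial workspace.

By existential branching, the angel now announces a frozen state, an existing guest, or a label. In the last case, any guest carrying that label is shifted, and she must admit a hidden state with that label. These options give exactly the possible destinations of the pebble.

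*Calls.* Construct the games in the order in which the subprograms were defined. By Lemma 4, for each starting state of a subprogram's referee, winning its game is a test. The caller's referee consults the test whose starting state has its own current pebble information, view and checksum. It need not store the outcomes of the other tests.

Every instruction takes a bounded number of turns. The only demand that may be impossible to meet is the admission of a state with a label that the angel herself announced and no hidden state carries. Hence the angel wins exactly when the program accepts.

*Choosing $K$.* We have used two schedules, and every referee has $2^{O(K)}$ states, with constants independent of $F$. Lemma 4 therefore requires $O(K)$ registers, whereas $\Omega(K^2/\kappa)$ are available. Fix $K$ large enough.

Finally, take the disjunction over all diagrams $F$ of size $K$ of the following formula. Use Lemma 2 to reach $T[\bar x]$ for a copy $\bar x$ of $F$. Add edges with a budget equal to the total cost of the $K$ loops on $\bar x$, and check that the result is a $0$-board. This adds exactly those loops. The board now represents the initial workspace with frozen states $\bar x$. Read its view and checksum, and evaluate the winning test for the corresponding initial referee state.

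For all sufficiently large systems, this formula holds exactly when the program accepts for some choice of $K$ frozen states. The first assertion of the theorem corrects it on the finitely many remaining systems. ∎
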